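# Optimal Finite-Sample Tests for Independence of Exchangeable Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much evidence against independence can a shuffled sample contain, and how much of it can a single test collect? Hutter (2022) gave six families of tests for this problem. Their level is certified only approximately and only up to a factor $\sqrt{2\pi n}$, and they have no power guarantee. We construct a $p$-value, computed by a convex program, that is valid for every sample size and every iid distribution. On every sample its logarithm is within $\pi\sqrt{2n/3}+O(\ln n)$ of the best value any valid invariant test could report. This loss is minimax optimal, including the constant. The same test is also asymptotically minimax under every growing bound on the multiplicities. For testing at a fixed level, we calibrate all six of Hutter's statistics with thresholds that do not depend on $n$.

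## 1 Introduction

Let $X_1,\dots,X_n$ be exchangeable random variables in a set without structure, and suppose we want to test whether they are iid. A test that ignores order and labels is called *invariant*. It sees only the *profile* $M=(M_1,M_2,\dots)$, where $M_k$ is the number of values that occur exactly $k$ times.

Hutter [Hut22] noticed that under the iid hypothesis $\mathbb E M_k$ is close to a mixture of Poisson probabilities, and hence smooth in $k$. His main theorem [Hut22, Thm. 11] turns this into even, odd, count, slope, linear curvature and logarithmic curvature tests. At the Gaussian quantile for $\alpha$, their certified level is approximately $c_n\alpha$, where $c_n\approx\sqrt{2\pi n}$. The removal of $c_n$ is left as an unproved claim. Power guarantees, a usable universal test, and the cost of invariance are left open.

**Main results.** Let $p^*(m)$ be the largest probability that an iid distribution gives to the profile $m$. No valid invariant $p$-value can be below $p^*(m)$ at $m$, even if it was designed for that one profile. We call $\ln(p/p^*)$ the *loss* of a $p$-value $p$.

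- **Validity.** Theorem 5 gives an explicit $p$-value that is valid for all $n$, with no factor $c_n$ and no approximation.
- **Optimal exponent.** It equals $e^{-L(m)+O(\sqrt n)}$, where $L(m)$ is the divergence of $m$ from the cone of Poisson mixtures. No test, invariant or not, has a better exponent under the worst labelling (Corollary 6).
- **Minimax loss.** On samples with multiplicities at most $K$, the smallest possible worst-case loss is asymptotic to the logarithm of the number of partitions of $n$ into parts of size at most $K$. This holds as $K\to\infty$, uniformly in $n\ge K$, and our test attains it without knowing $K$.
- **Fixed level.** Theorem 7 replaces the threshold of order $\sqrt{\ln n}$ standard errors, which the factor $c_n$ forces, by a constant.

**Contents.** Section 2 gives examples and Section 3 fixes the setting. Section 4 compares iid sampling with a model in which the $M_k$ are independent. Section 5 contains the main theorem, Section 6 treats fixed levels, and Section 7 concludes. Technical lemmas and the lower bound are in the appendices.

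**Related work.** The closest work is [Hut22]. Its Section 7 suggests likelihood ratio, partition counting and moment approaches, but finds them weak or leaves them undeveloped. Vovk [Vov25] studies the gap between iid and exchangeability for labelled data. Concentration of individual $M_k$ is treated in [BBO17]. Our notion of optimality follows Hoeffding [Hoe65], and dividing a mixture by a maximized null likelihood is the device of universal inference [WRB20].

The quantity $p^*$ is the profile maximum likelihood [OSVZ04]. Anari et al. [ACSS20] approximate it by a convex relaxation within $e^{O(j\ln n)}$, where $j\le\sqrt{2n}$ is the number of distinct multiplicities. So a variational description of its leading exponent is known, and a union bound would turn it into a test with loss $O(\sqrt n\ln n)$. Poisson mixture likelihoods are related to $p^*$ in [HNSW25] and fitted to profiles in [MY25]. What is new here is the explicit calibration, its sharp loss with the matching lower bound, and the thresholds free of $n$. Other borrowed ideas are credited where they are used.

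## 2 Examples

Three examples show what changes relative to [Hut22]. They use results proved below.

**Data duplication.** If every item occurs exactly $k$ times, Lemma 2 gives
$$L(m)=\frac nk\,\min_{\lambda>0}\ln\frac{k!\,(e^\lambda-1)}{\lambda^k}.$$
The case $k=2$ is the running example of [Hut22], where the best approximate $p$-value is $e^{-0.271n}$. Ours has exponent $0.5638\ldots$, which cannot be improved.

**Gaussian tails can overstate the evidence.** For $k=6$, the Gaussian formula for the count test in [Hut22] has exponent $0.323$, whereas $p^*$ has exponent $0.304$. That formula is therefore not a valid $p$-value in the far tail, even after multiplication by $c_n$.

**A signal that all six families miss.** Let $s_k=\max\{1,2^{k-4}\}$ and $m_k=\lfloor\varepsilon ns_k/k!\rfloor$ for $k\ge2$, and let all other items be singletons. For small fixed $\varepsilon$, the five linear statistics stay below their mean bounds, which decay only polynomially in $k$. Since $s_k$ is log-convex, the logarithmic curvature exceeds its bound by at most $O(1/n)$ for each fixed $k$.

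Now define $a_k$ by $\sum_ka_k\lambda^k/k!=-\lambda^2(\lambda-1)^2(\lambda-3)^2$. This is never positive, yet $\sum_ka_km_k=5\varepsilon n+O(1)$. By (7) below, $L(m)=\Omega(n)$, so our $p$-value is exponentially small.

## 3 Problem Formalization and Preliminaries

This section introduces the benchmark $p^*$ and the statistic $L$.

**Notation.** The sample space is $\mathbb N$, which loses nothing for invariant tests [Hut22, Sec. 4]. We write $P_\theta$ for the iid law with marginal $\theta$, and $N_x$ for the count of $x$. By continuity in total variation, $\theta$ may be taken finitely supported in all proofs.

Let $\mathcal M_n$ be the set of profiles with $\sum_kkm_k=n$, and let $\mathcal M_{n,K}$ consist of those with $m_k=0$ for $k>K$. Sequences are indexed by $k\ge1$ unless stated otherwise. We write $m_+=\sum_km_k$ and $w^m=\prod_kw_k^{m_k}$, with $0^0=1$.

**Poisson counts.** Put $g_k(\lambda)=\lambda^ke^{-\lambda}/k!$ and $c_j=j!\,e^j/j^j=1/\max_\lambda g_j(\lambda)$. Then $c_j\le e^j$, and $c_j\le e\sqrt j$ for $j\ge1$.

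Under $P_{\boldsymbol\lambda}$ the $N_x$ are independent Poisson$(\lambda_x)$. For $\boldsymbol\lambda=n\theta$, conditioning on $\sum_xN_x=n$ gives $P_\theta$, so
$$\mathbb E_\theta F\le c_n\,\mathbb E_{\boldsymbol\lambda}F\qquad(F\ge0).\tag{1}$$
For any $\boldsymbol\lambda$ and $w\ge0$, with $\mu_k=\sum_xg_k(\lambda_x)$,
$$\mathbb E_{\boldsymbol\lambda}w^M=\prod_x\Big(1+\sum_k(w_k-1)g_k(\lambda_x)\Big)\le\exp\sum_k\mu_k(w_k-1).\tag{2}$$

**Valid $p$-values.** A function $p'$ of the sample is *valid* if $P_\theta[p'\le\alpha]\le\alpha$ for all $\theta$ and $\alpha$. If $p'$ is not invariant, let $p'(m)$ denote its supremum over samples with profile $m$. This is again valid. Define
$$p^*(m)=\sup_\theta P_\theta[M=m],\qquad R_{n,K}=\inf_{p'\text{ valid}}\ \max_{m\in\mathcal M_{n,K}}\ln\frac{p'(m)}{p^*(m)}.$$

**Lemma 1 (Limits of valid $p$-values).** *If $p'$ is valid, then $p'(m)\ge p^*(m)\ge e^{-n}$. Moreover $\sum_m\bar P(m)/p'(m)\le n+1$ for every mixture $\bar P$ of iid laws.*

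**Proof.** The event $M=m$ implies $p'\le p'(m)$, which gives the first inequality. If $\theta$ is the empirical distribution, the observed counts $n_x$ have probability $c_n/\prod_xc_{n_x}\ge e^{-n}$. Hence the mean of $1/p'(M)$ is at most $1+\int_1^{e^n}du/u$. ∎

**Poisson mixtures and witnesses.** Let $f_k(\lambda)=\lambda^k/(k!(e^\lambda-1))$ be the zero-truncated Poisson law, with $f(0)=(1,0,\dots)$. Differentiating gives
$$\frac{k-1}\lambda-1\ \le\ \frac d{d\lambda}\ln f_k(\lambda)\ \le\ \frac k\lambda-1.\tag{3}$$
Let $\mathcal C$ be the cone of finite sums $\nu=\sum_j\rho_jf(\lambda_j)$ with masses $\rho_j>0$ and *atoms* $\lambda_j>0$. It contains the vector $\mu$ in (2). Let $d(a\|b)=a\ln(a/b)-a+b$, summed over coordinates for sequences, and put
$$L(m)=\inf_{\nu\in\mathcal C}d(m\|\nu).$$
Call $w\ge0$ a *witness* if $\sum_kw_kf_k(\lambda)\le1$ for all $\lambda>0$. With $w_0:=1$, this is equivalent to $\sum_{k\ge0}w_kg_k(\lambda)\le1$. The next lemma is the standard duality for mixture likelihoods [Lin83].

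**Lemma 2 (Duality).** *We have $L(m)=\max_w\ln w^m$ over witnesses $w$, with a maximizer that vanishes where $m$ does. Suppose $m$ is supported in $[\lambda_0+1,K]$ with $\lambda_0>0$. Then the infimum defining $L(m)$ is attained by some $\nu$ with atoms in $[\lambda_0,K]$, the witness $w=m/\nu$ is optimal, and its defining inequality is tight at every atom.*

**Proof.** We have $m_k\ln w_k\le d(m_k\|\nu_k)+\nu_k(w_k-1)$. For a witness $w$ and $\nu\in\mathcal C$, the last terms sum to at most zero. Thus $\ln w^m\le L(m)$.

For the converse allow $\lambda_0=0$. Maximize $\sum_km_k\ln\nu_k$ over mixtures of total mass $m_+$ with atoms in $[\lambda_0,K]$. Their first $K$ coordinates form a compact convex set, so a maximizer $\nu$ exists. Put $w_k=m_k/\nu_k$ where $m_k>0$, and $w_k=0$ elsewhere.

Differentiating towards $m_+f(\lambda)$ gives $\sum_kw_kf_k(\lambda)\le1$ on $[\lambda_0,K]$. By (3) this extends to all $\lambda$. Since $\sum_kw_k\nu_k=m_+=\nu_+$, equality holds at the atoms, and $d(m\|\nu)=\ln w^m$. An atom at $0$ is handled by approximation from within $\mathcal C$. ∎

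**Computation.** By (3), rounding atoms up to multiples of $1/n$ increases $d(m\|\nu)$ by at most $m_+/n\le1$. So $L(m)$ is within $1$ of the value of a convex program in $nK$ nonnegative variables. Replacing $L$ by any lower bound keeps the test below valid.

## 4 Reducing I.I.D. Sampling to Poisson Profiles

We now compare $P_\theta$ in both directions with the law $\Pi_\nu$ under which the $M_k$ themselves are independent Poisson$(\nu_k)$. The factor $c_n$ is lost in one comparison and gained in the other, which is why it cancels. Define
$$\ell(m)=c_n\sup_{\nu\in\mathcal C}\Pi_\nu(m)=\frac{c_n\,e^{-L(m)}}{\prod_kc_{m_k}}.\tag{4}$$

**Lemma 3 (Poisson profiles are iid mixtures).** *For each $\nu\in\mathcal C$ there is a mixture $\bar P_\nu$ of iid laws with $\bar P_\nu(m)\ge c_n\Pi_\nu(m)$ on $\mathcal M_n$. In particular $\ell\le p^*$.*

**Proof.** We normalize a Poisson process, as in [Kin75]. Write $\nu_k=\sum_j\sigma_jg_k(\lambda_j)$. Independently for each $j$, create a Poisson$(\sigma_j)$ number of symbols of rate $\lambda_j$. Give each symbol an independent Poisson count of its rate. By Poisson marking, the profile has law $\Pi_\nu$.

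Given the symbols, let $\Lambda$ be their total rate and $\theta$ their normalized rates, with $\theta$ arbitrary if $\Lambda=0$. The conditional probability of $m$ is $g_n(\Lambda)P_\theta(m)\le P_\theta(m)/c_n$. Now average over the symbols. ∎

**Lemma 4 (Likelihood ratios).** *For every $\theta$ and every finitely supported $\eta\ge0$, we have $\mathbb E_\theta[\Pi_\eta(M)/\ell(M)]\le1$.*

**Proof.** Take $\boldsymbol\lambda=n\theta$ and $w=\eta/\mu$. By $\ell\ge c_n\Pi_\mu$, (1) and (2), the expectation is at most
$$\mathbb E_{\boldsymbol\lambda}\frac{\Pi_\eta(M)}{\Pi_\mu(M)}=e^{\mu_+-\eta_+}\,\mathbb E_{\boldsymbol\lambda}w^M\le1.\qquad∎$$

## 5 An Optimal I.I.D. Test

**The idea behind the test.** Lemma 4 remains true after averaging over $\eta$. We choose an average that gives the same weight to all profiles in $\mathcal M_{n,K}$.

Fix $t>0$. For $k\le K$ let the $\eta_k$ be independent exponential variables with means $1/(e^{tk}-1)$, and let $\eta_k=0$ for $k>K$. The average of $\Pi_\eta$ is the product of the geometric laws $(1-e^{-tk})e^{-tkm_k}$. For the best $t$, its value on $\mathcal M_{n,K}$ is $1/B_{n,K}$, where
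$$B_{n,K}=\min_{t>0}\ e^{tn}\prod_{k\le K}(1-e^{-tk})^{-1}.$$
Set $r_{n,K}=\ln\big(K(K+1)B_{n,K}\big)$, which increases with $K$.

**Theorem 5 (Optimal iid test).** *Let $K(m)$ be the largest multiplicity in $m$, and let $p(m)=e^{r_{n,K(m)}}\ell(m)$.*

*(a) For all $n$ and $\theta$, we have $\mathbb E_\theta[1/p(M)]\le1$. In particular $p$ is valid.*

*(b) For every $m\in\mathcal M_{n,K}$, we have $p^*(m)\le p(m)\le e^{r_{n,K}}p^*(m)$, where*
$$r_{n,K}\le\min\Big\{\pi\sqrt{2n/3},\ \ K\ln\big(1+n/K^2\big)+2K\Big\}+\ln\big(K(K+1)\big).\tag{5}$$
*Both $p(m)$ and $p^*(m)$ equal $e^{-L(m)+O(\sqrt n)}$, uniformly in $m$.*

*(c) As $K\to\infty$, uniformly in $n\ge K$,*
$$R_{n,K}\sim r_{n,K}\sim\ln|\mathcal M_{n,K}|.$$
*Without a bound on multiplicities, $R_{n,n}=\pi\sqrt{2n/3}+O(n^{1/3}\ln^{4/3}n)$.*

**Proof.** (a) Averaging Lemma 4 gives $\mathbb E_\theta[1/\ell(M);\,K(M)=K]\le B_{n,K}$. Divide by $K(K+1)B_{n,K}$ and sum over $K$. Validity follows by Markov's inequality.

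(b) Part (a) and Lemmas 1 and 3 give $\ell\le p^*\le p\le e^{r_{n,K}}\ell$. For the first bound in (5), take $t=\pi/\sqrt{6n}$ and use
$$-\sum_k\ln(1-e^{-tk})=\sum_j\frac1{j(e^{tj}-1)}\le\frac{\pi^2}{6t}.$$
For the second, take $t=K/n$ and use $(1-e^{-y})^{-1}\le1+1/y$. This gives
$$B_{n,K}\le e^K\frac{(K+n/K)^K}{K!}\le e^{2K}(1+n/K^2)^K.$$
Finally, suppose $j$ of the $m_k$ are nonzero. Taking products over these, $j!\prod m_k\le\prod km_k\le(n/j)^j$. Hence $\prod c_{m_k}\le(e^3n/j^2)^{j/2}\le e^{\sqrt{en}}$, and (4) gives the last assertion.

(c) See Appendix B. ∎

**Power and invariance.** The pointwise comparison in (b) controls the power against every exchangeable law. It also answers the question of [Hut22] about non-invariant tests, in the maximin sense.

**Corollary 6 (Power against every alternative).** *Let $Q$ be exchangeable, and let $\phi$ be any randomized test of level $\alpha'$. With $\sigma$ ranging over relabellings of $\mathbb N$,*
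$$\inf_\sigma\mathbb E_{\sigma Q}\,\phi\ \le\ Q[p\le\alpha]+e^{r_{n,n}}\alpha'/\alpha.$$
*Suppose $a_n/\sqrt n\to\infty$ and $L(M)/a_n\to\gamma$ in $Q_n$-probability. At level $e^{-\gamma'a_n}$, our test has power tending to $1$ if $\gamma'<\gamma$. If $\gamma'>\gamma$, every test has power tending to $0$ under the worst labelling.*

**Proof.** Average $\phi$ over permutations of the positions and of the labels $1,\dots,j$. The result $\phi_j$ has level $\alpha'$, and $\inf_\sigma\mathbb E_{\sigma Q}\phi\le\mathbb E_Q\phi_j$.

On $\{1,\dots,j\}^n$ it depends only on the profile. So $\phi_j(m)P_\theta(m)\le\alpha'$ for all $\theta$ supported in $\{1,\dots,j\}$, and therefore
$$\limsup_j\phi_j(m)\le\alpha'/p^*(m)\le e^{r_{n,n}}\alpha'/p(m).$$
Use this bound where $p(m)>\alpha$, use $\phi_j\le1$ elsewhere, and let $j\to\infty$. The limits follow from Theorem 5(b), taking $\alpha=e^{-(\gamma+\gamma')a_n/2}$ for the second. ∎

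## 6 Tests at a Fixed Level

The loss in Theorem 5 pays for competing with every test. Against a smaller class of competitors the dependence on $n$ disappears.

**Linear tests.** Let $T=\sum_ka_kM_k$ with all $a_k\ge-b$, where $b\ge0$. Assume that Hutter's mean bound $\bar\tau=\sup_{\lambda>0}\lambda^{-1}\sum_ka_kg_k(\lambda)$ is finite. Letting $\lambda\to\infty$ shows $\bar\tau\ge0$. Put
$$\Delta=T-n\bar\tau,\qquad V=\sum_ka_k^2M_k,\qquad Z=\frac\Delta{\sqrt{V+b\Delta}},$$
with $Z=0$ if $\Delta\le0$. The five linear families of [Hut22] are the following, where $k\ge2$.

| Test | $T$ | $b$ | $V$ |
|---|---|---|---|
| Even | $\sum_{k\text{ even}}kM_k$ | 0 | $\sum_{k\text{ even}}k^2M_k$ |
| Odd | $\sum_{k\ge3\text{ odd}}kM_k$ | 0 | $\sum_{k\ge3\text{ odd}}k^2M_k$ |
| Count | $M_k$ | 0 | $M_k$ |
| Slope | $M_k-M_{k-1}$ | 1 | $M_k+M_{k-1}$ |
| Linear curvature | $2M_k-M_{k-1}-M_{k+1}$ | 1 | $4M_k+M_{k-1}+M_{k+1}$ |

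For $0\le s<1/b$ let $h_s(a)=sa-s^2a^2/(2-2sb)$. Then $h_s(a)\le\min\{\frac12,\ln(1+sa)\}$ for $a\ge-b$. Define
$$G(m,t)=\sup_s\Big[\sum_km_kh_s(a_k)-s\bar\tau t\Big].\tag{6}$$
Choosing $s=\Delta/(V+b\Delta)$ when $\Delta>0$ shows $G(M,n)\ge Z^2/2$.

**All linear tests at once.** For a finite set $A\subset\mathbb N$, let $L_A(m)$ be the supremum of $\ln w^m$ over witnesses that satisfy $w_k=\zeta^k$ for all $k\notin A$, for some $\zeta\in[0,1]$. Write $L_K$ when $A=\{1,\dots,K\}$. By Lemma 2, $L_K=L$ on $\mathcal M_{n,K}$.

The sequence $w_k=(1+sa_k)\zeta^k$ with $\zeta=1/(1+s\bar\tau)$ is a witness, because
$$\sum_{k\ge0}w_k\lambda^k/k!\le e^{\zeta\lambda}(1+s\bar\tau\zeta\lambda)\le e^\lambda.$$
So for every $a$ supported in $A$, even one chosen after seeing the data,
$$L\ge L_A\ge Z^2/2.\tag{7}$$

**Logarithmic curvature.** Suppose $M_{k-1},M_k,M_{k+1}>0$, and that Hutter's sixth statistic exceeds its bound by
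$$u=\ln\frac{M_k^2}{M_{k-1}M_{k+1}}-\ln\frac{k+1}k>0.$$
With $y=e^{-u/2}$, take $a_k=2/M_k$, $a_{k\pm1}=-y/M_{k\pm1}$ and $b=|a_{k-1}|+|a_{k+1}|$. Since $g_{k-1}g_{k+1}=\frac k{k+1}g_k^2$, the AM–GM inequality gives $\bar\tau=0$. Then $\Delta=2(1-y)$, and (7) together with $2y-y^2\le1$ gives
$$\sqrt{2L_{\{k-1,k,k+1\}}}\ \ge\ \frac{2(1-e^{-u/2})}{\sqrt{M_{k-1}^{-1}+4M_k^{-1}+M_{k+1}^{-1}}}.$$
The right side is Hutter's standardized statistic with $u$ replaced by $u-O(u^2)$.

**Theorem 7 (Thresholds free of $n$).** *The following hold for all $n$ and $\theta$.*

*(a) For every fixed linear test and $z>1$, we have $P_\theta[Z\ge z]\le9z\,e^{-z^2/2}$. In particular, rejecting when $Z\ge3.6$ has level $0.05$.*

*(b) With $j=|A|+1$, $K=\max A$ and $t>j$, we have $P_\theta[L_A\ge t]\le4\sqrt{Kt}\,(2et/j)^je^{-t}$.*

*(c) The test that rejects when $L_K\ge6(K+1)+2\ln(1/\alpha)$ for some $K$ has level $\alpha$.*

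**Proof.** We use the lemmas of Appendix A.

(a) Apply Lemma 9 to (6) with $\kappa=\frac12$, $\varepsilon=z^{-2}$ and $\varphi(y)=\max\{y-z^2/2+2,\,0\}$. On $\{Z\ge z\}$ the integrand on the left is at least $1$. By Lemma 10 the right side is at most $\sqrt{e/2}\,z\,e^{2-z^2/2}\le9z\,e^{-z^2/2}$.

(b) Every witness has $w_k\le c_k$, so Lemma 9 applies to $L_A$ with $e^\kappa=e\sqrt K$. Taking $\varphi(y)=e^{sy}$ and using Lemma 11,
$$\mathbb E_\theta e^{s(1-\varepsilon)L_A}\le(e\sqrt K)^s\sqrt{e/(2\varepsilon)}\ 2^{j-1}(1-s)^{-j}.$$
Apply Markov's inequality with $\varepsilon=1/(2t)$ and $s=1-j/t$.

(c) With $s=\frac34$ and $\varepsilon=\frac13$, the last display gives $\mathbb E_\theta e^{L_K/2}\le18K8^K$. The level is therefore at most $18e^{-3}\alpha\sum_KK(8/e^3)^K<\alpha$. ∎

**Random duplication.** Take a Poisson number of distinct items, give them iid multiplicities in $\{1,\dots,K\}$, and shuffle. The profile has law $\Pi_\eta$ for some $\eta$ supported in $\{1,\dots,K\}$. Tests are applied at the realized sample size. Let
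$$H^2=\inf_{\nu\in\mathcal C}\sum_k(\sqrt{\eta_k}-\sqrt{\nu_k})^2.$$

**Proposition 8 (Detecting duplication).** *If $H^2\ge17(K+1)+8\ln(1/\alpha)$, the test of Theorem 7(c) has power at least $1-\alpha$. If $H^2<\ln(1/(4\alpha))$, no invariant test with level $\alpha$ at each sample size has this power.*

**Proof.** Since $d(a\|b)\ge(\sqrt a-\sqrt b)^2$, the triangle inequality gives $L_K(M)=L(M)\ge H^2/2-d(M\|\eta)$. Chernoff's bound gives $\Pi_\eta[d(M_k\|\eta_k)>t]\le2e^{-t}$, so $\mathbb Ee^{d(M\|\eta)/2}\le3^K$. Thus $d(M\|\eta)\le2K\ln3+2\ln(1/\alpha)$ with probability at least $1-\alpha$, and on this event the test rejects.

For the converse, the construction in Lemma 3 shows that any such test rejects with probability at most $\alpha$ under $\Pi_\nu$, for every $\nu\in\mathcal C$. The Hellinger affinity of $\Pi_\eta$ and $\Pi_\nu$ is $\exp(-\frac12\sum_k(\sqrt{\eta_k}-\sqrt{\nu_k})^2)$. The two error probabilities sum to at least half its square, which exceeds $2\alpha$ for a suitable $\nu$. ∎

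For a fixed multiplicity law, $H^2$ is proportional to the expected number of items. For $\alpha\le1/8$, our test therefore needs at most $O(1+K/\ln(1/\alpha))$ times as much data as a test designed for that law.

## 7 Conclusion

**Summary.** Up to $O(\sqrt n)$, the evidence against independence in a shuffled sample is the divergence of its profile from the Poisson mixtures. One test, valid at every sample size, collects this evidence with asymptotically minimal loss. At a fixed level, the six families of [Hut22] need no correction that grows with $n$.

**Outlook.** Theorem 7 is conservative and does not establish the nominal Gaussian quantile claimed in [Hut22, App. B]. We have not determined the leading constant of $R_{n,K}$ for fixed $K$, nor the best dependence on $K$ in Proposition 8. The tests have not been evaluated on real data.

## A Technical Lemmas

Lemma 9 transfers bounds from independent counts to $P_\theta$ by discarding a small random share of the symbols. Lemmas 10 and 11 supply the bounds to be transferred.

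**Lemma 9 (Transfer without $c_n$).** *Let $G(m,t)=\sup\{\sum_kh_km_k-\beta t\}$ over a family of pairs $(h,\beta)$ that contains $(0,0)$ and has all $h_k\in[-\infty,\kappa]$. Let $0<\varepsilon<1$ and $t=(1-\varepsilon)n$. For convex nondecreasing $\varphi\ge0$,*
$$\mathbb E_\theta\,\varphi\big((1-\varepsilon)G(M,n)-\kappa\big)\le\sqrt{\frac e{2\varepsilon}}\ \sup_{\sum_x\lambda_x\le t}\mathbb E_{\boldsymbol\lambda}\,\varphi\big(G(M,t)\big).$$

**Proof.** Partition a circle of length $1$ into half-open arcs of lengths $\theta_x$. For $u$ on the circle, let $S_u$ be the set of symbols whose arc is disjoint from $[u,u+\varepsilon)$, and let $M^u$ be their profile. Then $\theta(S_u)\le1-\varepsilon$.

For uniform $u$, each arc starts outside $[u,u+\varepsilon)$ with probability $1-\varepsilon$. All symbols whose arc does so belong to $S_u$, except possibly the one whose arc contains $u$. That symbol contributes at most $\kappa$. Applying this to each pair $(h,\beta)$ gives
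$$(1-\varepsilon)G(M,n)-\kappa\le\int_0^1G(M^u,t)\,du.$$
By Jensen's inequality it suffices to bound $\mathbb E_\theta\varphi(G(M^u,t))$ for each $u$.

Relative to independent Poisson$(n\theta_x)$ counts, the counts in $S_u$ have density $c_ng_i(a)$. Here $a=n(1-\theta(S_u))\ge\varepsilon n$ and $i=n-\sum_{x\in S_u}N_x$, and the density is zero if $i<0$.

The function $\sqrt a\,g_i(a)$ has its maximum $v_i$ at $a=i+\frac12$. We have $v_0=(2e)^{-1/2}$ and $\ln(v_i/v_{i-1})=\int_{i-1/2}^{i+1/2}\ln y\,dy-\ln i\le0$. So the density is at most $e\sqrt n/\sqrt{2e\varepsilon n}=\sqrt{e/(2\varepsilon)}$. ∎

The next lemma is a version of the optimized betting inequality of [MRS+26]. We include a proof.

**Lemma 10 (Optimizing the bet).** *For $G$ in (6) and $\sum_x\lambda_x\le t$, we have $P_{\boldsymbol\lambda}[G(M,t)>u]\le e^{-u}$.*

**Proof.** Let $Y_x=a_{N_x}$ with $a_0=0$, and let $F_s=\prod_x(1+sY_x)/(1+s\mathbb EY_x)$. Since $\sum_x\mathbb EY_x\le\bar\tau t$, we have $G\le\sup_s\ln F_s$.

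Under the law $P_s$ with density $F_s$, the $Y_x$ are independent. They increase stochastically with $s$, because $(1+s'y)/(1+sy)$ increases in $y$ for $s'>s$. For $s_1<\dots<s_J$, the events $A_j=\{\max_{i\le j}F_{s_i}>e^u\}$ are increasing in $(Y_x)$. With $A_0=\emptyset$ and $s_0=0$,
$$e^uP_{\boldsymbol\lambda}[A_J]\le\sum_j\big(P_{s_j}[A_j]-P_{s_j}[A_{j-1}]\big)\le\sum_j\big(P_{s_j}[A_j]-P_{s_{j-1}}[A_{j-1}]\big)\le1.$$
Let the finite sets of values $s_j$ increase to a dense set. ∎

**Lemma 11 (Exponential moments).** *For every $\boldsymbol\lambda$ and $0<s<1$, we have $\mathbb E_{\boldsymbol\lambda}e^{sL_A}\le2^{|A|}(1-s)^{-|A|-1}$.*

**Proof.** We use joint tail bounds, as in [MCP14]. Witnesses satisfy $\sum_k\mu_k(w_k-1)\le0$, so $L_A\le Y_0+\sum_{k\in A}\max\{Y_k^+,Y_k^-\}$. Here $Y_k^+$ and $Y_k^-$ are the suprema of $M_k\ln w-\mu_k(w-1)$ over $w\ge1$ and over $0\le w\le1$, and
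$$Y_0=\sup_{0\le\zeta\le1}\Big[S\ln\zeta-\sum_{k\notin A}\mu_k(\zeta^k-1)\Big],\qquad S=\sum_{k\notin A}kM_k.$$

Fix one of the $2^{|A|}$ choices of signs. Each $Y_i$ is a nonnegative monotone function of one integer statistic, and vanishes on one side of that statistic's mean. For $t_i\ge0$, a nonempty event $\{Y_i>t_i\}$ thus contains a value of the statistic nearest to the mean. A parameter $w$ or $\zeta$ that yields more than $t_i$ at this value does so on the whole event.

Use these fixed parameters in (2), with weight $1$ on unused coordinates. Markov's inequality shows that for any index set $I$,
$$P_{\boldsymbol\lambda}[Y_i>t_i\text{ for all }i\in I]\le e^{-\sum_{i\in I}t_i}.$$
Expanding $\prod_i\big(1+\int_0^\infty se^{st}\mathbf 1\{Y_i>t\}\,dt\big)$ now gives $\mathbb Ee^{s\sum_iY_i}\le(1-s)^{-|A|-1}$. Sum over the signs. ∎

## B The Lower Bound

Here we prove Theorem 5(c). If a few iid mixtures nearly attain $p^*$ on many profiles, then Lemma 1 forces a large loss on one of those profiles. We build such mixtures separately for large and small $K$.

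First note that
$$R_{n,K}\le\ln|\mathcal M_{n,K}|\le r_{n,K}.\tag{8}$$
Indeed, the function equal to $|\mathcal M_{n,K}|\,p^*$ on $\mathcal M_{n,K}$ and to $1$ elsewhere is valid by a union bound. Also $|\mathcal M_{n,K}|/B_{n,K}$ is a probability.

**Large multiplicities.** Let $\xi_n=n^{1/3}\ln^{4/3}n$. Coverings of the following kind are known from pattern compression [ADJ+13, Tan22]. We prove the form we need.

**Lemma 12 (Covering).** *There is a set of $e^{O(\xi_n)}$ distributions such that each $m\in\mathcal M_n$ has $P_\theta(m)\ge e^{-O(\xi_n)}p^*(m)$ for some $\theta$ in the set.*

**Proof.** Let $n\ge4$. We have $P_\theta(m)=F(\theta)$ for a homogeneous polynomial $F$ of degree $n$ with nonnegative coefficients. For a vector $y\ge0$ with sum $|y|>0$, this gives $P_{y/|y|}(m)=F(y)/|y|^n$. Choose $\theta$ with $F(\theta)\ge p^*(m)/2$.

Independently replace each $\theta_x<n^{-2}$ by $n^{-2}$ with probability $n^2\theta_x$, and by $0$ otherwise. Call the result $Y$. Independence and Jensen's inequality give $\mathbb EF(Y)\ge F(\theta)$. Also $\mathbb Ee^{s(|Y|-1)}\le e^{s^2/n^2}$ for $0\le s\le n^2$. Since $F(Y)\le|Y|^n\le e^{n(|Y|-1)}$, we get
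$$\mathbb E|Y|^n\le e,\qquad\mathbb E[F(Y);|Y|>3]\le e^{2n-n^2}\le F(\theta)/2.$$
So some outcome $y$ has $0<|y|\le3$ and $F(y)/|y|^n\ge F(\theta)/(2e)$. It has at most $3n^2$ nonzero entries, all in $[n^{-2},1]$.

Next round the logarithms of these entries randomly to adjacent multiples of $\delta$, preserving their means. The mean of $\ln F$ does not decrease, because $\ln F$ is convex in these logarithms. The mean of $\ln|y|$ increases by at most $\delta^2/8$, by Jensen's inequality and Hoeffding's lemma. So some rounding loses at most $n\delta^2/8$ in $\ln(F(y)/|y|^n)$.

Up to order, there are $e^{O(\delta^{-1}\ln^2n)}$ possible results. Take $\delta=n^{-1/3}\ln^{2/3}n$. ∎

Lemmas 1 and 12 give $\sum_mp^*(m)/p'(m)\le e^{O(\xi_n)}$ for every valid $p'$. Hence
$$R_{n,K}\ge\ln|\mathcal M_{n,K}|-O(\xi_n).$$
Together with (8) and $\ln|\mathcal M_n|=\pi\sqrt{2n/3}+O(\ln n)$ [HR18], this proves the formula for $R_{n,n}$.

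Now let $K>n^{0.4}$. Any subset of $\{2,\dots,\lfloor n^{0.4}\rfloor\}$ can be padded with ones to a partition of $n$, so $\ln|\mathcal M_{n,K}|=\Omega(n^{0.4})$. Thus $R_{n,K}\sim\ln|\mathcal M_{n,K}|$. It remains to compare $r_{n,K}$ with this quantity.

- If $K>n^{0.7}$, a partition has at most $n^{0.3}$ parts above $K$. Recording them and splitting them into ones shows $|\mathcal M_n|\le(n+1)^{n^{0.3}}|\mathcal M_{n,K}|$. Now use (5).
- If $K\le n^{0.7}$, let $S=\sum_kkM_k$ under the geometric law of Section 5. Its variance is at most $K/t^2$. Choose $t$ with $P[S\le n]=\frac12$. Chebyshev's inequality gives $P[n-4\sqrt K/t\le S\le n]\ge\frac14$. This event contains at most $(n+1)|\mathcal M_{n,K}|$ profiles, each of probability at most $e^{4\sqrt K}/B_{n,K}$. So $r_{n,K}\le\ln|\mathcal M_{n,K}|+O(n^{0.35})$.

**Small multiplicities.** For $K\le n^{0.4}$, inequality (5) gives $r_{n,K}\le(1+o(1))K\ln(n/K^2)$. By (8), the next lemma completes the proof.

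**Lemma 13 (Loss for small $K$).** *Fix an integer $J\ge5$ and put $\varepsilon=1/J$. For all sufficiently large $K$ and all $n\ge K^{5/2}$, we have $R_{n,K}\ge(1-4\varepsilon)K\ln(n/K^2)$.*

**Proof.** All constants may depend on $J$.

*Step 1: many profiles.* Put $\lambda_0=\lceil\varepsilon K\rceil$ and $s=J\lceil\sqrt K\rceil$. Cut the integers in $(\lambda_0,K]$ into consecutive intervals of length $s$, discarding any remainder. Call the first interval, and every $J$th one after it, a *gap*. Let $A$ be the union of the other intervals. Then $|A|\ge(1-3\varepsilon)K$, and $A$ splits into *blocks* of $J$ consecutive integers.

Let $h=n/\sum_{k\in A}k$, so that $h\ge n/K^2\ge n^{0.2}$. Let $\mathcal S$ consist of the profiles in $\mathcal M_n$ that are supported on $A$ and satisfy $h/2\le m_k\le2h$ there.

One such profile has $m_k=h+O(1)$ on $A$. To find it, start from $\lfloor h\rfloor$ and add $1$ to distinct coordinates until the total is short of $n$ by less than $K$. Then move $O(1)$ symbols per block from some $k$ to $k+1$.

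Among the vectors $u\in\{0,\dots,\lfloor h/4\rfloor\}^A$, at least $(h/4)^{|A|}/(n+1)$ share the same value of $\sum_kku_k$. Add their differences from one fixed member to the profile just found. This shows
$$\ln|\mathcal S|\ge|A|\ln h-O(K+\ln n).\tag{9}$$

*Step 2: few fitted mixtures.* For $m\in\mathcal S$, take $\nu$ and $w$ from Lemma 2. We count the atoms of $\nu$ by Jensen's formula, an idea from [PW20]. They are zeros of the entire function
$$\Psi(z)=1-e^{-z}\sum_{k\ge0}w_kz^k/k!.$$
Since $w$ is a witness, $|\Psi(z)|\le1+e^{|z|-\operatorname{Re}z}$.

Let $\gamma$ be the centre of a gap $(v,v+s]$. For $k\le v$ we have $g_k(\gamma)\le e^{-d(v\|\gamma)}g_k(v)$. For $k\ge v+s$ the same holds with $v+s$ in place of $v$. Both divergences are at least $s^2/(8K)\ge2$. As $w$ vanishes on the gap, $\Psi(\gamma)\ge1-2e^{-2}>\frac12$.

On the disc $|z-\gamma|\le4Js$ we have $|z|-\operatorname{Re}z\le(\operatorname{Im}z)^2/(2\operatorname{Re}z)=O(1)$. By Jensen's formula, $\Psi$ has $O(1)$ zeros within distance $2Js$ of $\gamma$. These $O(\sqrt K)$ smaller discs cover $[\lambda_0,K]$, so $\nu$ has $O(\sqrt K)$ atoms.

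Round the atoms up to multiples of $1/n$ and their masses $\rho_j$ up to integers. By (3), this lowers $\ln\Pi_\nu(m)$ by at most $O(\sqrt K)$. There are $n^{O(\sqrt K)}$ possible results. Lemmas 1 and 3 therefore give, for every valid $p'$,
$$\sum_{m\in\mathcal S}\ell(m)/p'(m)\le n^{O(\sqrt K)}.\tag{10}$$

*Step 3: $p^*$ is close to $\ell$ on $\mathcal S$.* Fix $\theta$ and put $\boldsymbol\lambda=n\theta$. Since $w^m=e^{L(m)}$,
$$P_\theta(m)=c_ne^{-L(m)}\,\mathbb E_{\boldsymbol\lambda}[w^M;M=m].\tag{11}$$
Call $x$ *regular* if $\lambda_0/2\le\lambda_x\le2K$. Write $M=M'+M''$ for the independent profiles of the regular symbols and of the others. By (2), both $w^{M'}$ and $w^{M''}$ have mean at most $1$.

Use (3) and $f_k(2y)/f_k(y)=2^k/(e^y+1)$. For a constant $c>0$ and all $k\in A$, they give $f_k(\lambda)\le e^{-cK}f_k(\lambda_0)$ when $\lambda<\lambda_0/2$, and $f_k(\lambda)\le e^{-cK}f_k(K)$ when $\lambda>2K$. So $e^{cK}w$ satisfies the witness inequality at all irregular rates, and (2) gives $\mathbb E[e^{cKM''_+}w^{M''}]\le1$. Outcomes with $M''_+>h/4$ thus contribute at most $e^{-cKh/4}\le h^{-K}$ to the expectation in (11).

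The other outcomes contribute at most $\max_{m'}\tilde P[M'=m']$, over $m'$ with $m'_k\ge h/4$ on $A$. Here $\tilde P$ gives the regular symbols independent counts with laws proportional to $w_kg_k(\lambda_x)$ on $\{0\}\cup A$. We have used that the normalizing constants are at most $1$.

Under $\tilde P$, condition on which counts are zero and on the block containing each nonzero count. If $M'=m'$ is possible, every block holds at least $h/4$ symbols. Within a block, adjacent probabilities have ratio
$$\frac{m_{k+1}}{m_k}\cdot\frac{\lambda_x\nu_k}{(k+1)\nu_{k+1}}=\Theta(1),$$
because $(k+1)\nu_{k+1}/\nu_k$ is an average of the atoms. So each count can be generated by making it uniform on its block with some fixed positive probability, and drawing it from a residual law otherwise.

Except with probability $e^{-\Omega(h)}$, a block then has $\Omega(h)$ uniform counts. By Stirling's formula, their histogram takes any given value with probability $O(h^{-(J-1)/2})$. The same bound follows for the histogram of the whole block. The $|A|/J$ blocks are conditionally independent, so
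$$\tilde P[M'=m']\le e^{O(K)}h^{-(1-\varepsilon)|A|/2}.$$
Compare (11) with (4), using $c_{m_k}\le e\sqrt{2h}$. This gives
$$p^*(m)\le e^{O(K)}h^{\varepsilon K/2}\,\ell(m).\tag{12}$$

*Step 4: conclusion.* By (9), (10) and (12), some $m\in\mathcal S$ has
$$\ln\frac{p'(m)}{p^*(m)}\ge(1-\tfrac72\varepsilon)K\ln h-O(K+\sqrt K\ln n).$$
Since $\ln h\ge\ln(n/K^2)\ge\frac15\ln n$, the error term is $o(K\ln h)$ as $K\to\infty$, uniformly in $n$. ∎

## C List of Notation

| Symbol | Explanation |
|---|---|
| $\mathcal M_n$, $\mathcal M_{n,K}$ | profiles of size $n$; those with multiplicities at most $K$ |
| $g_k$, $f_k$ | Poisson and zero-truncated Poisson probabilities |
| $P_\theta$, $P_{\boldsymbol\lambda}$, $\Pi_\nu$ | iid sample; independent Poisson $N_x$; independent Poisson $M_k$ |
| $\mathcal C$, $L$, $L_A$ | cone of Poisson mixtures; divergence from it; restricted version |
| $p^*$, $\ell$, $p$ | largest iid probability; its lower bound (4); the proposed $p$-value |
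| $R_{n,K}$, $r_{n,K}$ | minimax loss; bound on the loss of $p$ |
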